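\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\DA}{\mathrm{D}(\mathcal{A})}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rC}{\mathrm{C}}
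\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wi}{\widetilde}

\begin{document}

\title[A short proof of the verification theorem for CBF equations]{A Short Proof of the Verification Theorem for the Convective Brinkman--Forchheimer Equations on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convective Brinkman--Forchheimer equations, verification theorem, Pontryagin maximum principle, superdifferential, feedback control}
\subjclass[2020]{Primary 76D55; Secondary 49K20, 49N35, 76S05}

\begin{abstract}
We give a short proof of the verification theorem and the Pontryagin maximum principle of Gautam and Mohan for the convective Brinkman--Forchheimer equations
$$\partial_sZ-\mu\Delta Z+(Z\cdot\nabla)Z+\alpha Z+\beta|Z|^{r-1}Z+\nabla\pi=u,\qquad\nabla\cdot Z=0,$$
on the torus $\TT^d$, with $\mu,\alpha,\beta>0$, a quadratic enstrophy cost and controls in a ball of $\LL^2$. Their whole range is covered: $r>1$ for $d=2$, and either $3<r\le5$ or $r=3$ with $2\beta\mu\ge1$ for $d=3$. The proof rests on one first-order expansion of the cost about a strong solution, which follows from the $\LL^2$ energy estimate and a density argument. Varying the control gives the feedback law, and varying the initial state places the adjoint in the superdifferential of the value function. For initial states in $\HH^2$, holding the fluid in its initial state for a variable time gives the Hamilton--Jacobi--Bellman identity at almost every time. The proof uses no derivative of the solution map, no stability estimate in $\HH^1$ or in a negative norm, and no viscosity solutions.
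\end{abstract}

\maketitle

\section{Introduction}

The convective Brinkman--Forchheimer (CBF) equations add a linear and a nonlinear drag to the Navier--Stokes equations (NSE) in order to describe flow in a porous medium. Let $\TT^d=(\RR/\mathbb{Z})^d$, $d\in\{2,3\}$, and $0\le t<T$. The velocity $Z$ and the pressure $\pi$ produced by a distributed control $u$ satisfy
\begin{equation}\label{CBF}
\left\{
\begin{aligned}
\partial_sZ-\mu\Delta Z+(Z\cdot\nabla)Z+\alpha Z+\beta|Z|^{r-1}Z+\nabla\pi&=u&&\text{in }(t,T)\times\TT^d,\\
\nabla\cdot Z&=0&&\text{in }(t,T)\times\TT^d,\\
Z(t)&=z&&\text{in }\TT^d.
\end{aligned}
\right.
\end{equation}
\emph{Throughout the article, $\mu,\alpha,\beta>0$ and one of the cases of Table~\ref{table} holds.} The control takes values in a ball of $\LL^2$ and is chosen to minimize the sum of the accumulated enstrophy, the control effort and the final kinetic energy. The minimal cost is the value function $\cV(t,z)$. If $\cV$ were smooth, it would solve a Hamilton--Jacobi--Bellman (HJB) equation, and its gradient would determine the optimal control. The verification theorem says that both facts survive when the gradient is replaced by a suitable element of the superdifferential.

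\begin{table}[ht]
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Case}&Dimension&Exponent&Further condition\\ \hline
\textbf{I}&$d=2$&$1<r<\infty$&none\\ \hline
\textbf{II}&$d=3$&$3<r\le5$&none\\ \hline
\textbf{III}&$d=3$&$r=3$&$2\beta\mu\ge1$\\ \hline
\end{tabular}
\vskip 2mm
\caption{The standing assumptions, which are those of \cite{GM}.}\label{table}
\end{table}

\subsection{Earlier work on the NSE and related models}
Barron and Jensen \cite{BJ} derived the Pontryagin maximum principle (PMP) in finite dimensions by observing that the cost of a frozen optimal control touches the value function from above, and so serves as a viscosity test function. For the inclusion of the adjoint state in the superdifferential, see Zhou \cite{Zh} and, for semilinear parabolic problems, Cannarsa and Frankowska \cite{CF}. Verification theorems for the two-dimensional NSE are due to Sritharan \cite{Sr}; see also \cite{FS}.

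\subsubsection{Earlier work on the CBF equations}
Global solvability is treated in \cite{GMwp,HR}. First-order optimality conditions were obtained by Mohan \cite{Mo} in two dimensions, and by Kinra and Cipriano \cite{KC} in bounded three-dimensional domains for $r=3$ and $2\beta\mu>1$. Gautam and Mohan studied viscosity solutions of the HJB equation in \cite{GMv}. In \cite[Theorems 7.1 and 7.3]{GM} they obtained the PMP and the verification theorem for \eqref{CBF}. These are the two results that we reprove; we know of no other proof of the second.

\subsection{Difficulties, approach and main results}
Let $\HH$, $\VV$ and $\DA$ be the spaces of divergence-free fields in $\LL^2$, $\HH^1$ and $\HH^2$. We show in Theorems~\ref{PMP} and~\ref{main} that, for $z\in\VV$, the superdifferential of $\cV(t,\cdot)$ at $z$ in the norm of $\HH$ is non-empty, and that every optimal control is given by a feedback law through this superdifferential. For $z\in\DA$, the HJB identity holds at almost every time.

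All three statements come from one formula (Proposition~\ref{expansion}). Let $\Upsilon$ denote the cost, and let $p$ be the adjoint state for a fixed $z\in\VV$ and $u\in\rL^2(t,T;\HH)$. Then
\begin{equation}\label{intro}
\Upsilon(t,y;v)-\Upsilon(t,z;u)=(p(t),y-z)+\int_t^T\Big[(p,v-u)+\tfrac12\|v\|_{\HH}^2-\tfrac12\|u\|_{\HH}^2\Big]\dd s+o(\delta),
\end{equation}
where $\delta=\|y-z\|_{\HH}+\|v-u\|_{\rL^1(t,T;\HH)}$. Two observations keep the argument short.

\vskip 2mm\noindent
\textbf{The remainder is needed only in $\rL^1$.} The error in \eqref{intro} contains the Taylor remainder of the nonlinearity paired with $p$, and a direct estimate of this pairing calls for additional regularity of $p$. However, the dissipation in the basic energy estimate already makes the remainder $o(\delta)$ in space-time $\rL^1$. The equation itself shows that it is $O(\delta)$ as a functional on the energy space of $p$. Bounded functions are dense in that space, so the pairing is $o(\delta)$.

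\vskip 2mm\noindent
\textbf{A change of initial time is a change of force.} Every $z\in\DA$ is a stationary solution for a suitable force in $\HH$. Starting from $z$ at time $\theta$ amounts to applying this force until time $\theta$. Moving $\theta$ in either direction is then a small perturbation in $\rL^1(0,T;\HH)$, to which \eqref{intro} applies.

\subsection{Relation to earlier proofs}
The proof in \cite{GM} makes the cost of a frozen control into a viscosity test function. For this it uses continuous dependence in $\VV$ and $\VV^*$ (Proposition 3.3 there), the derivatives of the state in the initial datum and the initial time, negative-norm estimates for these derivatives and their differences (Propositions 6.1 and 6.2 and Appendix A), Lipschitz bounds for the derivatives of the frozen cost (Proposition 6.4), and the viscosity property of $\cV$ (Theorem 5.5). None of these is needed here. The only result on the CBF equations that we quote is their well-posedness \cite{GMwp}, which \cite{GM} quotes as well. We also prove the existence of optimal controls and the Lipschitz continuity of $\cV$ in time, whose proofs are omitted in \cite{GM}.

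Several ideas are borrowed. We keep the comparison of $\cV$ with the frozen cost from \cite{BJ,Sr,GM}. Increment formulas like \eqref{intro} go back to Rozonoer \cite{Ro}; an exact one for semilinear equations with globally Lipschitz nonlinearities is given in \cite{CPSA}. Ito, Kunisch and Peichl \cite{IKP} differentiate a cost without differentiating the state, in shape optimization. Kinra and Cipriano \cite{KC} also avoid that derivative, through regularized intermediate adjoint equations, and they use a weighted estimate like \eqref{stab} for $r=3$. Regarding a regular datum as a forced stationary solution is a familiar device of nonlinear semigroup theory \cite{Br}. Our contribution is the reduction of the theorem to the energy estimate by the two observations above.

\subsection{Organization of the article}
Section~\ref{S2} fixes the notation. Sections~\ref{S3} and~\ref{S4} treat the state and the adjoint equations, and Section~\ref{S5} sets up the control problem. Formula \eqref{intro} is proved in Section~\ref{S6}, and the two theorems in Section~\ref{S7}. Appendix~\ref{SA} proves the regularity assertion of the PMP, which the verification theorem does not use.

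\section{Functional framework}\label{S2}

\subsection{Function spaces}
We write $\LL^q=\rL^q(\TT^d;\RR^d)$ and $\HH^k=\mathrm{H}^k(\TT^d;\RR^d)$. The divergence-free fields in $\LL^2$, $\HH^1$ and $\LL^q$ form the spaces $\HH$, $\VV$ and $\wi\LL^q$; their mean need not vanish. The inner product of $\HH$ is $(\cdot,\cdot)$, the pairing of $\VV^*$ with $\VV$ is $\langle\cdot,\cdot\rangle$, and $\|z\|_{\VV}^2=\|z\|_{\HH}^2+\|\nabla z\|_{\HH}^2$. In every case of Table~\ref{table}, $\VV\hookrightarrow\LL^6\cap\LL^{r+1}$.

The energy space for linear equations is the Hilbert space
$$\XX=\XX(t,T):=\{q\in\rL^2(t,T;\VV):\ \dot q\in\rL^2(t,T;\VV^*)\},$$
where the dot denotes the time derivative. It embeds continuously in $\rC([t,T];\HH)$, and $\rC^1([t,T];\VV)$ is dense in it \cite[Chapter 1]{LM}. By truncation of Fourier series, $\rC^1([t,T];\VV\cap\HH^2)$ is dense in $\XX$ too. The elements of this last space are bounded on $[t,T]\times\TT^d$.

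\begin{definition}
The superdifferential $\cD^+f(z)$ of $f:\HH\to\RR$ at $z$ is the set of all $q\in\HH$ such that
$$f(y)-f(z)\le(q,y-z)+o(\|y-z\|_{\HH})\quad\text{as }y\to z\text{ in }\HH.$$
\end{definition}

\subsection{Stokes and bilinear operators}
Let $\mathcal P$ be the Helmholtz projection, and let $\cA=-\Delta$ with domain $\DA=\VV\cap\HH^2$. For $y,z,q\in\VV$, put
$$b(y,z,q):=\int_{\TT^d}(y\cdot\nabla)z\cdot q\dd x,\qquad\langle\mathfrak B(z),q\rangle:=b(z,z,q).$$
The form $b$ is bounded on $\VV^3$, and $b(y,q,q)=0$. If $\|z\|_{\VV}\le M$, the Ladyzhenskaya and Young inequalities give
\begin{equation}\label{bb}
|b(q,z,q)|\le M\|q\|_{\LL^4}^2\le CM\|q\|_{\HH}^{2-\frac d2}\|q\|_{\VV}^{\frac d2}\le\frac\mu2\|\nabla q\|_{\HH}^2+C_M\|q\|_{\HH}^2.
\end{equation}

\subsection{Nonlinear operator}
Let $c(\xi):=|\xi|^{r-1}\xi$ for $\xi\in\RR^d$, and $\mathfrak C(z):=\mathcal Pc(z)$. Expanding both sides shows that
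$$2(c(\eta)-c(\xi))\cdot(\eta-\xi)=(|\eta|^{r-1}+|\xi|^{r-1})|\eta-\xi|^2+(|\eta|^{r-1}-|\xi|^{r-1})(|\eta|^2-|\xi|^2).$$
The last product is non-negative, which gives the well-known inequality
\begin{equation}\label{mono}
2(c(\eta)-c(\xi))\cdot(\eta-\xi)\ge\omega(\eta,\xi):=(|\eta|^{r-1}+|\xi|^{r-1})|\eta-\xi|^2.
\end{equation}
The Jacobian $c'(\xi)$ is symmetric and non-negative, with norm $r|\xi|^{r-1}$. It is homogeneous of degree $r-1$ and smooth away from the origin. Hence $|c'(\eta)-c'(\xi)|$ is at most $C|\eta-\xi|^{r-1}$ if $r\le2$, and at most $C(|\eta|+|\xi|)^{r-2}|\eta-\xi|$ if $r>2$. We integrate along the segment from $\xi$ to $\eta$, using $a^{r-2}\le1+a^{r-1}$ for $a\geq0$ in the second case, and obtain
\begin{equation}\label{taylor}
|c(\eta)-c(\xi)-c'(\xi)(\eta-\xi)|\le C|\eta-\xi|^\kappa+C\omega(\eta,\xi),\qquad\kappa:=\min\{r,2\}>1.
\end{equation}

We collect all the spatial terms in
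$$\cN(z):=\mu\cA z+\mathfrak B(z)+\alpha z+\beta\mathfrak C(z).$$
This operator is continuous from $\DA$ to $\HH$, because $\DA\hookrightarrow\LL^\infty$. As a map from $\VV$ to $\VV^*$, it has the Gateaux derivative
$$\langle\cN'(z)\phi,q\rangle=\mu(\nabla\phi,\nabla q)+b(z,\phi,q)+b(\phi,z,q)+\alpha(\phi,q)+\beta\int_{\TT^d}c'(z)\phi\cdot q\dd x.$$
The last integral is bounded by $r\|z\|_{\LL^{r+1}}^{r-1}\|\phi\|_{\LL^{r+1}}\|q\|_{\LL^{r+1}}$. Together with \eqref{bb} and $c'\ge0$, this gives, for $\|z\|_{\VV}\le M$,
\begin{equation}\label{garding}
\|\cN'(z)\|_{\mathcal L(\VV,\VV^*)}\le C_M,\qquad\langle\cN'(z)q,q\rangle\ge\frac\mu2\|q\|_{\VV}^2-C_M\|q\|_{\HH}^2.
\end{equation}
In particular, $\cN:\VV\to\VV^*$ is Lipschitz on bounded sets.

\section{Abstract formulation and a stability estimate}\label{S3}

After projection, \eqref{CBF} reads
\begin{equation}\label{state}
\dot Z+\cN(Z)=u\quad\text{in }(t,T),\qquad Z(t)=z.
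\end{equation}
A \emph{weak solution} is a function $Z\in\rC([t,T];\HH)\cap\rL^2(t,T;\VV)\cap\rL^{r+1}(t,T;\wi\LL^{r+1})$ with
$$\dot Z\in\rL^2(t,T;\VV^*)+\rL^{\frac{r+1}r}(t,T;\wi\LL^{\frac{r+1}r}),$$
which takes the initial value $z$ and satisfies the equation in $\VV^*$ at almost every time. We quote the well-posedness theory from \cite[Theorems 3.5 and 4.2]{GMwp}.

\begin{proposition}\label{wp}
For $z\in\HH$ and $u\in\rL^2(t,T;\HH)$, problem \eqref{state} has a unique weak solution $Z=Z(\cdot;t,z,u)$. If $z\in\VV$, it is a \emph{strong solution}, that is, $Z\in\rC([t,T];\VV)\cap\rL^2(t,T;\DA)$. It stays bounded in this space when $(z,u)$ ranges over a bounded subset of $\VV\times\rL^2(t,T;\HH)$.
\end{proposition}

The following is the only continuous dependence estimate that we need.

\begin{proposition}\label{stability}
Let $z\in\VV$, $y\in\HH$ and $u,v\in\rL^2(t,T;\HH)$. Put $Z=Z(\cdot;t,z,u)$, $Y=Z(\cdot;t,y,v)$, $w=Y-Z$ and
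\begin{equation}\label{delta}
\delta:=\|y-z\|_{\HH}+\|v-u\|_{\rL^1(t,T;\HH)}.
\end{equation}
Then, with $C$ independent of $(y,v)$,
\begin{equation}\label{stab}
\sup_{[t,T]}\|w\|_{\HH}^2+\int_t^T\|w\|_{\VV}^2\dd s+\int_t^T\!\!\int_{\TT^d}\omega(Y,Z)\dd x\dd s\le C\delta^2.
\end{equation}
\end{proposition}

\begin{proof}
We have $\frac{\mathrm d}{\mathrm ds}\|w\|_{\HH}^2=2\langle\dot w,w\rangle$. Indeed, the integrated identity holds for the spatial mollifications of $w$, and mollification converges strongly in each of the spaces in the definition of a weak solution. Moreover, $\langle\mathfrak B(Y)-\mathfrak B(Z),w\rangle=b(w,Z,w)$, and $Z$ is bounded in $\VV$. Thus \eqref{bb} and \eqref{mono} yield
$$\frac{\mathrm d}{\mathrm ds}\|w\|_{\HH}^2+\mu\|\nabla w\|_{\HH}^2+\beta\int_{\TT^d}\omega(Y,Z)\dd x\le C\|w\|_{\HH}^2+2\|v-u\|_{\HH}\|w\|_{\HH}.$$
By Gr\"onwall's inequality, the left side of \eqref{stab} is at most $C\delta^2+C\delta\sup\|w\|_{\HH}$. Young's inequality absorbs the supremum.
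\end{proof}

\section{The adjoint system}\label{S4}

We recall a theorem of J.-L.~Lions \cite[Chapter 3]{LM}. Let $L(s):\VV\to\VV^*$ be weakly measurable in $s$ and uniformly bounded, and suppose that $\langle L(s)q,q\rangle\ge\gamma\|q\|_{\VV}^2-C\|q\|_{\HH}^2$ with $\gamma>0$. Then, for every $f\in\rL^2(t,T;\VV^*)$ and every initial value in $\HH$, the equation $\dot q+Lq=f$ has a unique solution in $\XX$.

By \eqref{garding}, both $\cN'(Z(s))$ and its transpose $\cN'(Z(s))^*$ satisfy these hypotheses along a strong solution. Reversing time, we obtain the following.

\begin{proposition}\label{adjoint}
For each strong solution $Z$ of \eqref{state}, there is a unique $p\in\XX\subset\rC([t,T];\HH)$ such that
\begin{equation}\label{adj}
-\dot p+\cN'(Z)^*p=\cA Z\quad\text{in }(t,T),\qquad p(T)=Z(T).
\end{equation}
\end{proposition}

We call $p$ the \emph{adjoint state} of $Z$. By uniqueness, $p|_{[s,T]}$ depends only on $Z|_{[s,T]}$.

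\section{The optimal control problem and its Hamiltonian}\label{S5}

Fix $R>0$, let $\UU=\{a\in\HH:\|a\|_{\HH}\le R\}$, and let $\mathscr U_t$ be the set of measurable controls $u:[t,T]\to\UU$. For $z\in\HH$ and any $u\in\rL^2(t,T;\HH)$, admissible or not, define
$$\Upsilon(t,z;u):=\frac12\int_t^T\big[\|\nabla Z\|_{\HH}^2+\|u\|_{\HH}^2\big]\dd s+\frac12\|Z(T)\|_{\HH}^2,\qquad Z=Z(\cdot;t,z,u).$$
The value function is
$$\cV(t,z):=\inf_{u\in\mathscr U_t}\Upsilon(t,z;u),\qquad\cV(T,z):=\tfrac12\|z\|_{\HH}^2.$$
For $q,a\in\HH$ put $\ell(q,a):=(q,a)+\frac12\|a\|_{\HH}^2$. For $z\in\DA$, the pseudo-Hamiltonian and the Hamiltonian are
\begin{equation}\label{ham}
\wi\cF(z,q,a):=(\cN(z),q)-\tfrac12\|\nabla z\|_{\HH}^2-\ell(q,a),\qquad\cF(z,q):=\sup_{a\in\UU}\wi\cF(z,q,a),
\end{equation}
and the HJB equation is $\cV_s=\cF(z,\cD_z\cV)$. Since $2\ell(q,a)=\|a+q\|_{\HH}^2-\|q\|_{\HH}^2$, the unique minimizer of $\ell(q,\cdot)$ on $\UU$ is the projection of $-q$ onto $\UU$, namely
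\begin{equation}\label{sigma}
\sigma(q):=-\frac{R}{\max\{R,\|q\|_{\HH}\}}\,q.
\end{equation}
Thus $\sigma:\HH\to\UU$ is Lipschitz, and $\cF(z,q)=\wi\cF(z,q,\sigma(q))$.

\begin{proposition}\label{exist}
Let $z\in\VV$. Then an optimal control for $(t,z)$ exists for each $t\in[0,T)$, and $\cV(\cdot,z)$ is Lipschitz on $[0,T]$.
\end{proposition}

\begin{proof}
\textbf{Step I:} \emph{Existence.} The set $\mathscr U_t$ is closed, bounded and convex in $\rL^2(t,T;\HH)$, so some minimizing sequence $u_n$ converges weakly to a control $u\in\mathscr U_t$. The states $Z_n$ are bounded in $\rL^\infty(t,T;\VV)\cap\rL^2(t,T;\DA)$ and hence, by the equation, in $\XX$. By the Aubin--Lions lemma \cite[Chapter III, Theorem 2.1]{Te}, the space $\XX\cap\rL^2(t,T;\DA)$ embeds compactly in $\rL^2(t,T;\VV)$. Along a subsequence, therefore, $Z_n\to Z$ strongly in $\rL^2(t,T;\VV)$ and weakly in $\XX$. In particular, $Z(t)=z$ and $Z_n(T)\rightharpoonup Z(T)$ in $\HH$. Since $\cN$ is Lipschitz on bounded sets, $\cN(Z_n)\to\cN(Z)$ in $\rL^2(t,T;\VV^*)$. Hence $Z=Z(\cdot;t,z,u)$, and $u$ is optimal by the weak lower semicontinuity of norms.

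\vskip 2mm\noindent
\textbf{Step II:} \emph{Lipschitz continuity.} The equation is autonomous, so $\cV(s,z)=\inf_{u\in\mathscr U_0}g_u(T-s)$, where
$$g_u(\theta):=\frac12\int_0^\theta\big[\|\nabla Z\|_{\HH}^2+\|u\|_{\HH}^2\big]\dd\zeta+\frac12\|Z(\theta)\|_{\HH}^2,\qquad Z=Z(\cdot;0,z,u).$$
The function $g_u$ is absolutely continuous, with derivative $\frac12\|\nabla Z\|_{\HH}^2+\frac12\|u\|_{\HH}^2+\langle u-\cN(Z),Z\rangle$. By Proposition~\ref{wp}, this is bounded uniformly in time and in $u\in\mathscr U_0$. An infimum of non-negative functions with a common Lipschitz constant is Lipschitz.
\end{proof}

\section{Feedback analysis: the expansion of the cost}\label{S6}

The next result assumes neither optimality nor the constraint on the controls.

\begin{proposition}\label{expansion}
Fix $t\in[0,T)$, $z\in\VV$ and $u\in\rL^2(t,T;\HH)$, and let $p$ be the adjoint state of $Z=Z(\cdot;t,z,u)$. For $y\in\HH$ and $v\in\rL^2(t,T;\HH)$, define $\delta$ by \eqref{delta}. Then, as $\delta\to0$,
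\begin{equation}\label{exp}
\Upsilon(t,y;v)-\Upsilon(t,z;u)=(p(t),y-z)+\int_t^T\big[\ell(p,v)-\ell(p,u)\big]\dd s+o(\delta).
\end{equation}
\end{proposition}

\begin{proof}
Let $Y$ and $w$ be as in Proposition~\ref{stability}, and let $Q=(t,T)\times\TT^d$. All constants below are independent of $(y,v)$.

\vskip 2mm\noindent
\textbf{Step I:} \emph{The remainder in $\rL^1$.} Subtracting the two state equations gives
\begin{equation}\label{weq}
\dot w+\cN'(Z)w=v-u-\mathcal P\rho,\qquad\rho:=(w\cdot\nabla)w+\beta\big[c(Y)-c(Z)-c'(Z)w\big].
\end{equation}
By \eqref{taylor}, \eqref{stab} and $\kappa\le2$,
\begin{equation}\label{rho}
\|\rho\|_{\rL^1(Q)}\le\|w\|_{\rL^2(Q)}\|\nabla w\|_{\rL^2(Q)}+C\|w\|_{\rL^2(Q)}^\kappa+C\int_Q\omega(Y,Z)\le C(\delta^2+\delta^\kappa).
\end{equation}

\vskip 2mm\noindent
\textbf{Step II:} \emph{Density.} For $q\in\XX$, define the linear functional
$$E(q):=(w(T),q(T))-(y-z,q(t))+\int_t^T\big[\langle-\dot q+\cN'(Z)^*q,w\rangle-(v-u,q)\big]\dd s.$$
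From \eqref{stab}, \eqref{garding} and $\XX\hookrightarrow\rC([t,T];\HH)$, we have
$$|E(q)|\le C\delta\|q\|_{\XX}\quad\text{for all }q\in\XX.$$
Now let $q\in\rC^1([t,T];\DA)$. Since $\dot w\in\rL^1(t,T;\VV^*)$, we may test \eqref{weq} with $q$ and integrate by parts in time, which gives $E(q)=-\int_Q\rho\cdot q$. Writing $E(p)=E(p-q)+E(q)$ and using \eqref{rho}, we find
$$|E(p)|\le C\delta\|p-q\|_{\XX}+C(\delta^2+\delta^\kappa)\|q\|_{\rL^\infty(Q)}.$$
As $\kappa>1$, it follows that $\limsup_{\delta\to0}|E(p)|/\delta\le C\|p-q\|_{\XX}$. Such $q$ are dense in $\XX$, so $E(p)=o(\delta)$.

\vskip 2mm\noindent
\textbf{Step III:} \emph{The cost.} By the adjoint equation \eqref{adj},
$$E(p)=(Z(T),w(T))+\int_t^T(\nabla Z,\nabla w)\dd s-(p(t),y-z)-\int_t^T(p,v-u)\dd s.$$
Expanding the squares in $\Upsilon(t,y;v)$ with $Y=Z+w$, we see that the error in \eqref{exp} equals
$$E(p)+\frac12\|w(T)\|_{\HH}^2+\frac12\int_t^T\|\nabla w\|_{\HH}^2\dd s.$$
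This is $o(\delta)$ by Step II and \eqref{stab}.
\end{proof}

\section{Pontryagin maximum principle and verification theorem}\label{S7}

Given an optimal control $\wi u$, we denote its frozen cost by
$$\cW(s,y):=\Upsilon(s,y;\wi u|_{[s,T]}),\qquad\cW(T,y):=\tfrac12\|y\|_{\HH}^2,\qquad y\in\HH.$$
Clearly $\cV\le\cW$. The following theorem contains \cite[Theorem 7.1]{GM}.

\begin{theorem}\label{PMP}
Assume one of the cases of Table~\ref{table}. Let $\wi u$ be an optimal control for $(t,z)\in[0,T)\times\VV$, with trajectory $\wi Z$ and adjoint state $p$.
\begin{enumerate}
\item[(i)] After a change on a null set, $\wi u=\sigma(p)\in\rC([t,T];\HH)\cap\rL^2(t,T;\VV)$. Consequently
$$\cF(\wi Z(s),p(s))=\wi\cF(\wi Z(s),p(s),\wi u(s))$$
whenever $\wi Z(s)\in\DA$, and so for a.e.\ $s\in[t,T]$.
\item[(ii)] For every $s\in[t,T]$, the function $\cW(s,\cdot):\HH\to\RR$ is Fr\'echet differentiable at $\wi Z(s)$, and $\cD_z\cW(s,\wi Z(s))=p(s)$.
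\item[(iii)] If $z\in\DA$, then $\wi Z\in\rC([t,T];\DA)\cap\rC^1([t,T];\HH)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (i).} For $0<\varepsilon<1$, the control $v=\wi u+\varepsilon(\sigma(p)-\wi u)$ is admissible. Apply \eqref{exp} with $y=z$, so that $\delta=O(\varepsilon)$. Optimality and the convexity of $\ell(p,\cdot)$ give
$$0\le\Upsilon(t,z;v)-\Upsilon(t,z;\wi u)\le\varepsilon\int_t^T\big[\ell(p,\sigma(p))-\ell(p,\wi u)\big]\dd s+o(\varepsilon).$$
Hence the integral is non-negative. Its integrand is non-positive, and vanishes only where $\wi u=\sigma(p)$. Thus $\wi u=\sigma(p)$ a.e. The regularity of $\wi u$ follows from $p\in\XX$, because $\sigma$ is continuous on $\HH$ and $\|\sigma(q)\|_{\VV}\le\|q\|_{\VV}$ by \eqref{sigma}.

\vskip 2mm\noindent
\textbf{Proof of (ii).} For $s<T$, apply \eqref{exp} on $[s,T]$, at the initial state $\wi Z(s)\in\VV$ and with $v=u=\wi u$. For $s=T$, use $p(T)=\wi Z(T)$.

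\vskip 2mm\noindent
Part (iii) is not used below, and is proved in Appendix~\ref{SA}.
\end{proof}

\subsection{The verification theorem}
We can now prove the main result, which contains \cite[Theorem 7.3]{GM}. We write $\cD_z^+\cV(s,z)$ for the superdifferential of $\cV(s,\cdot):\HH\to\RR$ at $z$.

\begin{theorem}\label{main}
Assume one of the cases of Table~\ref{table}.
\begin{enumerate}
\item[(i)] The set $\cD_z^+\cV(s,z)$ is non-empty for every $(s,z)\in[0,T]\times\VV$.
\item[(ii)] Let $z\in\DA$. At every $s\in(0,T)$ where $\cV(\cdot,z)$ is differentiable, and hence for a.e.\ $s\in[0,T]$,
$$\cV_s(s,z)=\cF(z,p(s))\quad\text{with}\quad p(s)\in\cD_z^+\cV(s,z).$$
Here $p$ is the adjoint state of any optimal trajectory starting from $(s,z)$.
\item[(iii)] Let $\wi u$ be any optimal control for $(t,z)\in[0,T)\times\VV$, with trajectory $\wi Z$ and adjoint state $p$. Then its continuous representative satisfies
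$$\wi u(s)=\sigma(p(s))\quad\text{and}\quad p(s)\in\cD_z^+\cV(s,\wi Z(s))\quad\text{for all }s\in[t,T].$$
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step I:} \emph{Proof of (iii) and (i).} The restriction of $\wi u$ to $[s,T]$ is optimal for $(s,\wi Z(s))$, since a cheaper continuation would lower $\Upsilon(t,z;\wi u)$. Thus $\cV(s,\cdot)\le\cW(s,\cdot)$, with equality at $\wi Z(s)$. By Theorem~\ref{PMP}(ii),
$$\cV(s,y)-\cV(s,\wi Z(s))\le\cW(s,y)-\cW(s,\wi Z(s))=(p(s),y-\wi Z(s))+o(\|y-\wi Z(s)\|_{\HH}).$$
Together with Theorem~\ref{PMP}(i), this proves (iii). Optimal controls exist by Proposition~\ref{exist}, so (iii) at the initial time gives (i) for $s<T$, as well as the inclusion in (ii). For $s=T$, we have $z\in\cD_z^+\cV(T,z)$.

\vskip 2mm\noindent
\textbf{Step II:} \emph{Proof of (ii).} Fix $z\in\DA$ and $s\in(0,T)$. Let $\wi u=\sigma(p)$ be optimal for $(s,z)$, and extend it to $[0,s]$ by the constant $\wi u(s)$. The extension is continuous and admissible. Hence $\cW(\theta,z)$ is defined for all $\theta\in[0,T]$, and
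\begin{equation}\label{touch}
\cV(\theta,z)\le\cW(\theta,z),\quad\text{with equality at }\theta=s.
\end{equation}
Since $\cN(z)\in\HH$, the forces
$$u_\theta:=\begin{cases}\cN(z)&\text{on }[0,\theta),\\ \wi u&\text{on }[\theta,T],\end{cases}$$
belong to $\rL^2(0,T;\HH)$, and $\|u_\theta-u_s\|_{\rL^1(0,T;\HH)}\le(\|\cN(z)\|_{\HH}+R)|\theta-s|$. They need not be admissible. By uniqueness, $Z(\cdot;0,z,u_\theta)$ equals $z$ on $[0,\theta]$ and $Z(\cdot;\theta,z,\wi u)$ on $[\theta,T]$. Therefore
\begin{equation}\label{hold}
\Upsilon(0,z;u_\theta)=\frac\theta2\big[\|\nabla z\|_{\HH}^2+\|\cN(z)\|_{\HH}^2\big]+\cW(\theta,z).
\end{equation}
The adjoint state of $Z(\cdot;0,z,u_s)$ lies in $\rC([0,T];\HH)$ and agrees with $p$ on $[s,T]$; we denote it by $p$ as well. Proposition~\ref{expansion}, applied at $(0,z,u_s)$, gives for $\theta$ on either side of $s$
$$\Upsilon(0,z;u_\theta)-\Upsilon(0,z;u_s)=\int_s^\theta\big[\ell(p,\cN(z))-\ell(p,\wi u)\big]\dd\zeta+o(|\theta-s|).$$
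When we insert \eqref{hold}, the terms in $\|\cN(z)\|_{\HH}^2$ cancel. By \eqref{ham}, what remains is
$$\cW(\theta,z)-\cW(s,z)=\int_s^\theta\wi\cF(z,p(\zeta),\wi u(\zeta))\dd\zeta+o(|\theta-s|).$$
The integrand is continuous and $\wi u(s)=\sigma(p(s))$. So $\cW(\cdot,z)$ is differentiable at $s$, with derivative $\cF(z,p(s))$. If $\cV(\cdot,z)$ is differentiable at $s$, it has the same derivative by \eqref{touch}. This is the case for a.e.\ $s$, because $\cV(\cdot,z)$ is Lipschitz by Proposition~\ref{exist}.
\end{proof}

\begin{remark}
The superdifferential is taken in the norm of $\HH$, and the competing states $y$ range over all of $\HH$. The corresponding inclusions in the norm of $\VV$ follow at once. As in \cite{GM}, the theorem represents optimal controls in feedback form. It does not assert that every selection from $\cD_z^+\cV$ produces an optimal control.
\end{remark}

\appendix

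\section{Regularity of the optimal trajectory}\label{SA}

\begin{proof}[Proof of Theorem~\ref{PMP}(iii)]
Write $Z=\wi Z$, and let $X=\partial_jZ\in\rC([t,T];\HH)\cap\rL^2(t,T;\VV)$ be a spatial derivative. For a.e.\ $s$ we have $Z(s)\in\DA\subset\LL^\infty$, so the chain rule applies to $c(Z(s))$. Differentiating \eqref{state} in the sense of distributions gives
\begin{equation}\label{Xeq}
\dot X+\cN'(Z)X=\partial_j\wi u,\qquad X(t)=\partial_jz\in\VV.
\end{equation}
By Theorem~\ref{PMP}(i), $\partial_j\wi u\in\rL^2(t,T;\HH)$. By \eqref{garding} and Lions' theorem, $X$ is the unique solution of \eqref{Xeq} in $\XX$.

H\"older's inequality and $\VV\hookrightarrow\LL^6$ show that, for $\phi\in\DA$,
$$\|\cN'(Z)\phi-\mu(\cA+\mathrm I)\phi\|_{\HH}\le m\|\phi\|_{\VV},\qquad m:=C\big(1+\|Z\|_{\LL^\infty}+\|\nabla Z\|_{\rL^3}+\big\||Z|^{r-1}\big\|_{\rL^3}\big).$$
We claim that $m\in\rL^2(t,T)$. The first two norms are at most $C\|Z\|_{\HH^2}$. For $d=2$, the third is bounded in time, since $\VV\hookrightarrow\LL^q$ for all finite $q$. For $d=3$, we have $|Z|^{r-1}\le1+|Z|^4$, and Agmon's inequality $\|Z\|_{\LL^\infty}^2\le C\|Z\|_{\VV}\|Z\|_{\HH^2}$ gives
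$$\big\||Z|^4\big\|_{\rL^3}\le\|Z\|_{\LL^\infty}^2\|Z\|_{\LL^6}^2\le C\|Z\|_{\VV}^3\|Z\|_{\HH^2}.$$
The claim now follows from Proposition~\ref{wp}.

Let $X_n$ be the Fourier--Galerkin approximations of the linear problem \eqref{Xeq}. Testing with $(\cA+\mathrm I)X_n$, we obtain
$$\frac{\mathrm d}{\mathrm ds}\|X_n\|_{\VV}^2+\mu\|(\cA+\mathrm I)X_n\|_{\HH}^2\le\frac2\mu\big(m^2\|X_n\|_{\VV}^2+\|\partial_j\wi u\|_{\HH}^2\big).$$
By Gr\"onwall's inequality, $X_n$ is bounded in $\rL^\infty(t,T;\VV)\cap\rL^2(t,T;\DA)$. By the equation, $\dot X_n$ is then bounded in $\rL^2(t,T;\HH)$. Any weak limit solves \eqref{Xeq}, and so equals $X$. Hence, by \cite[Chapter 1]{LM},
$$X\in\rL^2(t,T;\DA)\cap\mathrm H^1(t,T;\HH)\hookrightarrow\rC([t,T];\VV).$$
This holds for each $j$, so $Z\in\rC([t,T];\DA)$. Finally, $\dot Z=\wi u-\cN(Z)\in\rC([t,T];\HH)$, because $\cN:\DA\to\HH$ is continuous.
\end{proof}

\end{document}
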